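\documentclass[]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\EXP}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\Pn}{D_{\mathrm{non}}}
\newcommand{\Pa}{D_{\mathrm{anon}}}
\newcommand{\Gen}{\textup{general}}
\newcommand{\Add}{\textup{additive}}
\newcommand{\Unit}{\textup{unit-demand}}
\newcommand{\XOS}{\textup{XOS}}
\newcommand{\Sub}{\textup{submodular}}

\begin{document}

\title{The Pseudo-Dimension of Item Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Item pricing is a basic mechanism for selling several goods, and the standard guarantee for learning its prices from samples is a bound on its pseudo-dimension. For $k$ items and $n$ buyers with general valuations, the known upper bounds are quadratic in $k$. Morgenstern and Roughgarden (2016) asked whether the true value is $O(nk)$ or strictly larger. We answer this question.

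If each buyer has her own prices, the pseudo-dimension is $\Theta(nk\log k)$, and additive buyers already attain this bound. If polynomially many buyers share the same prices, it is $k\min\{n,\sqrt k\}$ up to a logarithmic factor, and for $n=k$ it is $\Theta(k^{3/2}\log k)$. The upper bounds come from a discrete encoding of the prices, which resembles a method for encoding the weights of a weighted nearest neighbor rule.
\end{abstract}

\section{Introduction}

In an item pricing, a seller posts a price for each of $k$ items. Then $n$ buyers arrive one after another, and each purchases her favorite bundle of unsold items. The pricing is \emph{anonymous} if all buyers see the same prices, and \emph{non-anonymous} if each buyer may be given her own. Despite its simplicity, this mechanism approximates the optimal revenue or welfare in many settings \citep{CHMS,FGL}.

Good prices depend on the distribution of the buyers' valuations, which the seller typically knows only through samples. \citet{MR15} proposed to bound the required number of samples via the pseudo-dimension of the revenue functions. For item pricings and general valuations, \citet{MR16} proved upper bounds of order $k^2$ in the anonymous case and $nk^2$ in the non-anonymous case, up to logarithmic factors. Both exceed the number of prices by a factor of $k$. They left open whether, for general or even subadditive valuations, item pricings have pseudo-dimension $O(nk)$ or strictly larger.

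\paragraph{Our Contribution}
We resolve this problem, which has a parallel in nearest neighbor condensing. \citet{GSW} studied classifiers which assign a point to the prototype at smallest weighted distance. They showed that on a finite sample the real-valued weights can be replaced by one discrete \emph{witness} per weight. Their rule is precisely the choice rule of a unit-demand buyer, with the weights playing the role of prices (Section~\ref{sec:rules}). For a buyer of bundles, naming a witness takes order $k$ bits, which leads to a quadratic bound. We show that it suffices to record the \emph{rank} of each witness, that is, the number of times each item is sold.

This yields the bound $O(nk\log k)$ for non-anonymous pricings and general valuations, and we give a matching lower bound for additive valuations (Section~\ref{sec:non}). So the pseudo-dimension is strictly larger than $nk$, by exactly a factor of order $\log k$. For unit-demand buyers we obtain the tight bound $\Theta(nk\log(2\min\{n,k\}))$.

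We then turn to anonymous pricings (Section~\ref{sec:anon}). Using witnesses for small bundles and ranks for large ones, we reduce the upper bound to $O(k^{3/2}\log (nk))$ (Theorem~\ref{thm:anon-upper}). Although there are only $k$ prices, the exponent $3/2$ is optimal, even for submodular buyers (Theorem~\ref{thm:anon-lower} and Corollary~\ref{cor:submodular}). For subadditive or general valuations, $k\ge2$, and any fixed $\gamma>0$, the results are as follows.

\begin{center}
\begin{tabular}{||l l c c||}
\hline
Pricing & Number of buyers & Earlier upper bound & This paper\\
\hline\hline
Non-anonymous & any $n$ & $\tilde O(nk^2)$ & $\Theta(nk\log k)$\\
Anonymous & $n\le k^{1/2-\gamma}$ & $O(k^2)$ & $\Theta(nk\log k)$\\
Anonymous & $k^{1/2+\gamma}\le n\le k^{1/\gamma}$ & $O(k^2)$ & $\Theta(k^{3/2}\log k)$\\
\hline
\end{tabular}
\end{center}

\subsection{Related Work}

The bounds of \citet{MR16} use the multiclass compression scheme of \citet{DSS}. \citet{HMRRV} used the same tool to obtain a quadratic bound for the welfare of a single buyer. \citet{BSV} gave a general framework based on hyperplane arrangements. For general valuations it yields $O(k^2+k\log n)$ for anonymous pricings and $O(nk^2+nk\log n)$ for non-anonymous ones. They also proved lower bounds of $k$ and $nk$, respectively. For additive and unit-demand buyers, upper bounds within a logarithmic factor of the number of prices appear in \citet{MR16} and \citet{BSV}. For general valuations we know of no earlier subquadratic bound, even for one buyer.

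Other routes to learning prices include the split-sample growth rate of \citet{Syr}, and the results of \citet{CD} for product distributions. Recently, \citet{SSPS} determined the pseudo-dimension for a single uniform price.

Several of our ingredients have known ancestors. Lemma~\ref{lem:witness} is the classical count of cells in an arrangement; see \citet{FW} for its role in sample compression. The inequality behind Lemma~\ref{lem:tally} is the law of demand, whose geometry is developed by \citet{BK}. Counting linear decision rules by an integer sum vector goes back to \citet{Chow}, and \citet{EW} used a similar count for graphical models. Lemma~\ref{lem:additive} is in the spirit of the lower bound of \citet{MS} for neurons with adjustable delays. Lemma~\ref{lem:construction} uses digit extraction, as in \citet{BMM}, together with a standard code with disjoint recovery sets \citep{FVY}.

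\subsection{Preliminaries}

\paragraph{Notation.} We write $[k]=\{1,\dots,k\}$, and logarithms are to base 2. For $p\in\R^k$ and $S\subseteq[k]$, let $p(S)=\sum_{j\in S}p_j$, and let $\one_S$ be the indicator vector of $S$.

\paragraph{Valuations.} A \emph{general} valuation is any function $v:2^{[k]}\to\R_{\ge0}$ with $v(\emptyset)=0$. It is \emph{additive} if $v(S)=\sum_{j\in S}v(\{j\})$, and \emph{unit-demand} if $v(S)=\max_{j\in S}v(\{j\})$. It is \emph{submodular} if it is monotone with non-increasing marginal values, \emph{XOS} if it is a pointwise maximum of additive valuations, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$. Additive and unit-demand valuations are submodular, submodular valuations are XOS, and XOS valuations are subadditive.

\paragraph{Pseudo-dimension.} Given a class $\mathcal F$ of real functions, inputs $x_1,\dots,x_N$ and thresholds $\theta_1,\dots,\theta_N$, the \emph{pattern} of $f\in\mathcal F$ is the binary vector recording which inequalities $f(x_t)\ge\theta_t$ hold. The inputs are \emph{shattered} if for some thresholds all $2^N$ patterns occur. The \emph{pseudo-dimension} is the largest size of a shattered set. By the lemma of \citet{Sauer}, a class of pseudo-dimension $D$ has at most $\sum_{i\le D}\binom Ni$ patterns for any fixed inputs and thresholds. This sum is at most $(N+1)^D$, and at most $(eN/D)^D$ if $N\ge D\ge1$.

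\section{Item pricing rules}\label{sec:rules}

A \emph{profile} consists of valuations $v_1,\dots,v_n$ and, for each buyer, a linear order on bundles which breaks her ties. A non-anonymous pricing consists of vectors $p_1,\dots,p_n\in\R_{\ge0}^k$, and in an anonymous pricing these vectors are equal. The buyers arrive in the order $1,\dots,n$. Buyer $i$ purchases the first bundle $S_i$ in her order that maximizes
\[
v_i(S)-p_i(S)\qquad\text{over}\qquad S\subseteq[k]\setminus(S_1\cup\dots\cup S_{i-1}).
\]
The \emph{allocation} is $(S_1,\dots,S_n)$, and the \emph{revenue} is $\rev_p(v)=\sum_ip_i(S_i)$. For a class $\mathcal V$ of valuations, let $\Pn(\mathcal V)$ and $\Pa(\mathcal V)$ be the pseudo-dimensions of the non-anonymous and anonymous revenue functions on profiles from $\mathcal V$. Both are monotone in $\mathcal V$, and $\Pa(\mathcal V)\le\Pn(\mathcal V)$.

This model includes tie-breaking in favor of the seller, which amounts to ordering bundles by decreasing value. In statements about the unit-demand class we assume that smaller bundles come first, so that each buyer takes at most one item. No ties occur in our lower bounds.

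\paragraph{Prices as weights.}
Given prototypes $x_1,\dots,x_k$ with positive weights $w_j$, the rule of \citet{GSW} assigns a new point $x$ to the prototype minimizing $d(x,x_j)/w_j$. Up to additive constants, put
\[
v(\{j\})=-\log d(x,x_j),\qquad p_j=-\log w_j.
\]
Then the chosen prototype maximizes $v(\{j\})-p_j$, and so $x$ behaves as a unit-demand buyer. The representation lemma of \citet[Lemma~3]{GSW} moves the weights until each is held in place by a tie, and then stores the sample points witnessing these ties in place of the weights. On a sample of size $N$, this costs $O(\log N)$ bits per weight.

The same can be done with prices. However, a tie is now between two bundles, and these must be stored as well. If the bundles have $s$ items, then $k$ witnesses cost $O(ks\log k)$ additional bits, and for unrestricted bundles they cost order $k^2$. Our task is to avoid this cost for large bundles.

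\section{Properties of non-anonymous pricing}\label{sec:non}

In this section we determine $\Pn(\mathcal V)$ up to a constant factor for every class $\mathcal V$ containing the additive valuations, and also for the unit-demand class. We begin with the lower bounds.

\subsection{Shattering bounds}

\begin{theorem}\label{thm:non-lower}
For all $n,k\ge1$,
\[
\Pn(\Add)=\Omega(nk\log 2k),\qquad \Pn(\Unit)=\Omega\big(nk\log(2\min\{n,k\})\big).
\]
\end{theorem}

Both bounds are assembled from copies of a construction for one buyer, which stores a permutation in the prices.

\begin{lemma}\label{lem:additive}
For one buyer and $m\ge1$ items, there is a set of $\Omega(m\log 2m)$ additive valuations which is shattered using only positive prices.
\end{lemma}

\begin{proof}
For $m<16$ a single valuation suffices: give one item the value 2, and price it at 1 or 3. Otherwise let $q=2^b\ge8$ satisfy $2q\le m<4q$, and put $\eps=1/(8q^2)$. We use two items $j^+,j^-$ for each $j\in\{0,1\}^b$. The remaining items have value 0 and price 1. For each bijection $\pi:\{0,1\}^b\to[q]$, define the prices
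\[
p_{j^+}=1+\eps\pi(j),\qquad p_{j^-}=1-\eps\pi(j).
\]
For each $a\in[q]$ and $h\in[b]$, define an additive valuation $v_{a,h}$ as follows. If the $h$-th bit of $j$ is 1, then $j^+$ has value $1+\eps(a+\frac12)$ and $j^-$ has value $1-\eps(a-\frac12)$. Otherwise both have value 0.

For each of the $q/2$ strings $j$ whose $h$-th bit is 1, this buyer purchases $j^+$ exactly when $\pi(j)\le a$, and $j^-$ exactly when $\pi(j)\ge a$. So the number of items she purchases is $q/2$ plus the $h$-th bit of $\pi^{-1}(a)$. Her payment differs from this number by at most $\eps q^2=1/8$, and comparing it to the threshold $(q+1)/2$ reveals that bit. Hence the $N=qb$ valuations admit at least $q!\ge(q/e)^q\ge2^{N/2}$ patterns.

If the largest subset shattered by these prices has size $D$, then Sauer's lemma gives $(eN/D)^D\ge2^{N/2}$. That is, $ey\ge2^{y/2}$ for $y=N/D$, which forces $y<10$. So $D>qb/10$.
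\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non-lower}]
For each buyer $i$, take the profiles in which $v_i$ comes from Lemma~\ref{lem:additive} with $m=k$, and all other valuations are zero. At positive prices, the revenue on these profiles depends only on $p_i$. So the union of the $n$ sets of profiles is shattered.

For unit-demand buyers let $m=\min\{n,k\}$, and partition the $nk$ buyer--item pairs into $\max\{n,k\}$ matchings of size $m$. Fix a matching, let each matched buyer value only her matched item, and let the other buyers value nothing. At positive prices, such a profile behaves as one additive buyer facing the $m$ prices of the matching. Different matchings involve different prices, so Lemma~\ref{lem:additive} can be applied to each of them independently. This shatters $\Omega(\max\{n,k\}\cdot m\log2m)$ profiles.
\end{proof}

\subsection{Learning bounds}

Our upper bounds rest on two representation lemmas. The first is a witness argument for arbitrary linear comparisons. Its conclusion is classical, and we include the proof for completeness.

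\begin{lemma}\label{lem:witness}
Let $f_1,\dots,f_M$ be affine functions on $\R^d$. As $p$ ranges over $\R^d$, the pattern of the inequalities $f_t(p)\ge0$ takes at most $\sum_{i\le d}\binom Mi$ values.
\end{lemma}

\begin{proof}
Discard the constant functions, write $f_t(p)=\langle a_t,p\rangle-b_t$, and fix one point realizing each pattern. Decreasing each $b_t$ by a sufficiently small positive amount preserves the patterns of these points. We choose these amounts so that the following holds whenever the hyperplanes $\{f_t=0\}$, $t\in W$, have a common point:
\begin{itemize}[noitemsep]
\item[(i)] the vectors $a_t$, $t\in W$, are linearly independent;
\item[(ii)] the common point of least norm, $z_W=\sum_{t\in W}\lambda_ta_t$, has all $\lambda_t\ne0$.
\end{itemize}
This is possible because each of the finitely many ways to fail confines $(b_t)_t$ to a proper linear subspace.

A pattern defines a nonempty closed polyhedron, by requiring $f_t\ge0$ where its bit is 1 and $f_t\le0$ where its bit is 0. Let $z$ be the point of least norm in this polyhedron, and take the witnesses $W=\{t:f_t(z)=0\}$. By (i), $|W|\le d$. By optimality, $z=\sum_{t\in W}\lambda_ta_t$ with $\lambda_t\ge0$ where the bit is 1 and $\lambda_t\le0$ where it is 0. In particular $z=z_W$. So $W$ determines the pattern: outside $W$ by the sign of $f_t(z_W)$, and inside $W$ by the sign of $\lambda_t$, using (ii).
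\end{proof}

For the second lemma, define a \emph{chooser} to be a nonempty family of bundles, together with a value $v(S)$ for each bundle and a linear order on the family. At prices $p\in\R^k$, it selects the first bundle maximizing $v(S)-p(S)$. If $M$ choosers select $S_1(p),\dots,S_M(p)$, then their \emph{tally} is
\[
\tau(p)=\sum_{t=1}^M\one_{S_t(p)}\in\{0,\dots,M\}^k.
\]
The choosers do not compete, and many of them may select the same item.

To see the connection with witnesses, raise $p_j$ while holding the other prices fixed. The choosers give up item $j$ one after another, and $\tau_j(p)$ says how far along this sequence we are. So it identifies the next tie by its rank, without naming the tied bundles. The sequence itself depends on the other prices, which are unknown. Nevertheless, the $k$ ranks together determine every selection.

\begin{lemma}\label{lem:tally}
For any fixed choosers, if $\tau(p)=\tau(p')$ then $S_t(p)=S_t(p')$ for all $t$.
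\end{lemma}

\begin{proof}
Write $S_t=S_t(p)$ and $S'_t=S_t(p')$, and consider the non-negative quantities
\begin{align*}
\Delta_t&=\big(v_t(S_t)-p(S_t)\big)-\big(v_t(S'_t)-p(S'_t)\big),\\
\Delta'_t&=\big(v_t(S'_t)-p'(S'_t)\big)-\big(v_t(S_t)-p'(S_t)\big).
\end{align*}
The values cancel in their sum, leaving
\[
\sum_t(\Delta_t+\Delta'_t)=\langle p'-p,\ \tau(p)-\tau(p')\rangle=0.
\]
So all these quantities vanish, and both $S_t$ and $S'_t$ are maximizers at both price vectors. Each therefore comes no later than the other in the order of chooser $t$, and so $S_t=S'_t$.
\end{proof}

Together the two lemmas match Theorem~\ref{thm:non-lower}.

\begin{theorem}\label{thm:non-upper}
For all $n,k\ge1$,
\[
\Pn(\Gen)=O(nk\log 2k),\qquad \Pn(\Unit)=O\big(nk\log(2\min\{n,k\})\big).
\]
\end{theorem}

\begin{proof}
At most $\sigma$ items are sold in any profile, where $\sigma=k$ in general and $\sigma=\min\{n,k\}$ for unit-demand buyers. Put $d=nk$, and suppose that $N\ge d$ profiles are shattered. For a given pricing, let $T_{ij}$ be the number of these profiles in which buyer $i$ purchases item $j$.

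We claim that the matrix $T$ determines all $N$ allocations. Take two pricings with the same matrix, and assume by induction that they give the same bundles to buyers $1,\dots,i-1$ in every profile. Then in each profile, buyer $i$ faces the same unsold items under both pricings. Her $N$ appearances thus form the same $N$ choosers, whose tally under either pricing is row $i$ of $T$. By Lemma~\ref{lem:tally} she purchases the same bundles, which proves the claim.

The $d$ entries of $T$ are non-negative integers with sum at most $N\sigma$, so there are at most $\binom{N\sigma+d}{d}$ matrices. Once the allocations are fixed, each revenue is a linear function of the $d$ prices, and Lemma~\ref{lem:witness} allows at most $(eN/d)^d$ patterns. With $y=N/d\ge1$, we obtain
\[
2^N\le\big(e(y\sigma+1)\big)^d(ey)^d,\qquad\text{and so}\qquad 2^y\le2e^2\sigma y^2.
\]
It follows that $y=O(\log2\sigma)$.
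\end{proof}

Since the proof counts allocations, the same bounds hold for any objective determined by the profile and the allocation. In particular, the welfare of a single buyer has pseudo-dimension $O(k\log2k)$, improving the quadratic bound of \citet{HMRRV}.

\section{Anonymous pricing, and its properties}\label{sec:anon}

Theorem~\ref{thm:non-upper} spends one tally on each buyer, even when all buyers face the same $k$ prices. In this section we show that in the anonymous case about $\sqrt k$ tallies always suffice, and that the resulting exponent cannot be improved.

\subsection{Learning bounds}

\begin{theorem}\label{thm:anon-upper}
For all $n,k\ge1$,
\[
\Pa(\Gen)=O\big(k\min\{n,\sqrt k\}\log(2nk)\big).
\]
\end{theorem}

Witnesses are cheap for small bundles, while large bundles can be purchased only a few times before the items run out. The next lemma balances these two facts.

\begin{lemma}\label{lem:count}
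Fix $N$ profiles, and let $s=\lfloor\sqrt k\rfloor$. Anonymous pricings induce at most
\[
(k+1)^{2sk}\,(nN+1)^{(s+2)k}
\]
distinct $N$-tuples of allocations.
\end{lemma}

\begin{proof}
We encode a price vector $p$ so that the allocations can be reconstructed from the code and the profiles. Call a bundle \emph{small} if it has at most $s$ items, and \emph{large} otherwise. There are at most $(k+1)^s$ small bundles, including the empty one.

The first part of the code concerns small bundles. For every profile, every buyer $i$, and every two small bundles $S,T$ with $S$ earlier in her order, it records whether $v_i(S)-p(S)\ge v_i(T)-p(T)$. There are at most $nN(k+1)^{2s}$ such comparisons. By Lemma~\ref{lem:witness}, this part takes at most $(nN+1)^k(k+1)^{2sk}$ values. It determines the favorite small bundle of every buyer within every set of items, with ties broken by her order.

The second part is a sequence of $s+1$ tallies, one for each round of the following reconstruction. For each profile we maintain a \emph{confirmed} prefix of the buyers, whose true purchases are known. Initially the prefixes are empty. A round has three steps:
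\begin{itemize}[noitemsep]
\item[(i)] In each profile, continue from the confirmed prefix as if every remaining buyer took her favorite small bundle of unsold items. This forecasts a set $R_i$ of unsold items for each unconfirmed buyer $i$.
\item[(ii)] Regard each unconfirmed buyer in each profile as a chooser over \emph{all} subsets of her set $R_i$. The code supplies the tally of these choosers at $p$. By Lemma~\ref{lem:tally}, this determines their selections.
\item[(iii)] In each profile, confirm these selections up to and including the first large one. If none is large, confirm them all.
\end{itemize}
The choosers in step (ii) depend only on the profiles and the portion of the code already read. There are at most $nN$ of them, so the tally takes at most $(nN+1)^k$ values.

To see that step (iii) is correct, note that the forecast $R_i$ is exact for the first unconfirmed buyer. Whenever $R_i$ is exact, the selection of chooser $i$ is her true purchase. If this selection is small, then it is her favorite small subset of $R_i$, and so $R_{i+1}$ is exact as well.

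In each unfinished profile, a round either confirms all buyers or confirms a new large purchase. Large purchases are disjoint and $k<(s+1)^2$, so a profile has at most $s$ of them. Hence all buyers are confirmed after $s+1$ rounds. Multiplying the numbers of values of the two parts of the code gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon-upper}]
For $n\le\sqrt k$ apply Theorem~\ref{thm:non-upper}. Otherwise, suppose that $N$ profiles are shattered. For fixed allocations the revenues are linear in $p$, and Lemma~\ref{lem:witness} allows at most $(N+1)^k$ patterns. Lemma~\ref{lem:count} then gives
\[
N\le2sk\log(k+1)+(s+3)k\log(nN+1)=O\big(k^{3/2}\log(2nkN)\big),
\]
which implies $N=O(k^{3/2}\log(2nk))$.
\end{proof}

\subsection{Shattering bounds}

\begin{theorem}\label{thm:anon-lower}
For $n,k\ge1$, let $\rho=\min\big\{\sqrt k,\ \max\{n/\sqrt k,\sqrt k/n\}\big\}\ge1$. Then
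\[
\Pa(\XOS)=\Omega\big(k\min\{n,\sqrt k\}\log2\rho\big).
\]
\end{theorem}

If $n\le k^{1/2-\gamma}$ or $k^{1/2+\gamma}\le n\le k^{1/\gamma}$, then $\log2\rho=\Theta(\log(2nk))$. So in these ranges Theorems~\ref{thm:anon-upper} and~\ref{thm:anon-lower} agree up to a factor depending only on $\gamma$.

The construction stores a long string of digits in each of $\Theta(k)$ prices, and a profile reads one string, one digit per round. There are two obstacles. First, the purchase which reveals a digit also removes the items that carried it, so we need many disjoint bundles whose prices carry the same string. Second, later buyers must learn the earlier digits, and their only source of information is the set of unsold items. The following lemma overcomes both.

\begin{lemma}\label{lem:construction}
Let $q$ be a prime, and let $r,\alpha,\beta$ be positive integers such that $r\beta\le q$ and $B=\alpha\beta$ is a power of two with $2\le B\le q$. Suppose that $n\ge r\alpha$ and $k\ge6q^2$, and let $\Lambda>2k$. There are $q^2r\log B$ profiles of XOS valuations such that for every subset of them, some anonymous pricing earns at least $\Lambda$ on the profiles in the subset and at most $2k$ on the others. No pricing earns more than $\Lambda+3k$ on any of these profiles.
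\end{lemma}

\begin{proof}
We first work with a simpler kind of buyer. A \emph{list buyer} has a list of nonempty bundles, each with a score $u(S)$. Given a vector $z\in\R^k$ of \emph{surcharges}, she purchases the listed bundle with largest \emph{net score} $u(S)-z(S)$ among those that are entirely unsold. At the end we convert list buyers into XOS buyers, and surcharges into prices.

\medskip\noindent\emph{Items.}
There is one item for each of the $q^2$ points of the plane $\mathbb F_q^2$, and one for each of its $q^2$ non-vertical lines. For each $\ell\in[r]$ there is a \emph{row} of $2q$ items $(\ell,0),\dots,(\ell,2q-1)$. Each of $r\alpha$ buyers has a private \emph{fallback} item, and there is one \emph{prize}. As $r,\alpha\le q$, this uses at most $5q^2+1\le k$ items. Any further items or buyers will have zero values.

\medskip\noindent\emph{Surcharges.}
Choose arbitrary digits $y_\ell(P)\in\{0,\dots,B-1\}$ for all points $P$ and all $\ell\in[r]$, and set
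\[
x_P=\sum_{\ell=1}^ry_\ell(P)B^{-\ell}+\tfrac12B^{-r}\in(0,1).
\]
The item of a point $P$ has surcharge $x_P$, the item of a line $L$ has surcharge $-\sum_{Q\in L}x_Q$, and all other surcharges are zero.

For a non-vertical line $L$ through $P$, consider the bundle consisting of the item of $L$ and the items of all points of $L$ except $P$. Its total surcharge is $-x_P$. For fixed $P$ these $q$ bundles are pairwise disjoint, since the lines meet only at $P$. We name $r\beta$ of them $G_{\ell,c}$, for $\ell\in[r]$ and $c\in[\beta]$, suppressing $P$ from the notation.

\medskip\noindent\emph{Profiles.}
There is one profile for each point $P$, index $\ell^*\in[r]$ and bit position $h\in[\log B]$. Its buyers arrive in rounds $\ell=1,\dots,r$, and round $\ell$ consists of the buyers $(\ell,a)$ in the order $a=\alpha-1,\dots,1,0$.

Buyer $(\ell,a)$ lists her fallback item alone, with score 0. In addition, for every \emph{guess} $g\in\{0,\dots,B-1\}^{\ell-1}$ and every $c\in[\beta]$, she lists a bundle $S(g,c)$. Writing $d=a\beta+c-1$, this bundle consists of:
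\begin{itemize}[noitemsep]
\item the items of $G_{\ell,1},\dots,G_{\ell,c}$;
\item the item $(m,\,g_m+\ell-m-1)$, for each $m<\ell$;
\item the first $d$ items of row $\ell$;
\item the prize, if $\ell=\ell^*$ and the $h$-th bit of $d$ is 1.
\end{itemize}
These items exist because $B,r\le q$, and distinct pairs $(g,c)$ give distinct bundles. Let $\bar g=\sum_{m<\ell}g_mB^{-m}$, and give $S(g,c)$ the score $-\sum_{i=0}^{c-1}\big(\bar g+(a\beta+i)B^{-\ell}\big)$. The lists and scores do not depend on the chosen digits. The net score of $S(g,c)$ is
\begin{equation}\label{eq:net}
\sum_{i=0}^{c-1}\Big(x_P-\bar g-(a\beta+i)B^{-\ell}\Big).
\end{equation}

\medskip\noindent\emph{Purchases.}
Abbreviate $y_\ell=y_\ell(P)$. We prove by induction on $\ell$ that in round $\ell$ exactly one buyer declines her fallback, and that her bundle has $g=(y_1,\dots,y_{\ell-1})$ and $d=y_\ell$.

By the induction hypothesis, row $m<\ell$ lost its first $y_m$ items in round $m$, and its first unsold item in each later round. So at the start of round $\ell$, exactly its first $y_m+\ell-m-1$ items are sold. All other items appearing in the lists of round $\ell$ are unsold. Hence, until some buyer of this round declines her fallback, $S(g,c)$ is available if and only if $g_m\ge y_m$ for all $m<\ell$.

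Among these guesses, the true guess $g=(y_1,\dots,y_{\ell-1})$ uniquely minimizes $\bar g$, and so it uniquely maximizes \eqref{eq:net} for each $c$. For the true guess we have
\[
y_\ell B^{-\ell}<x_P-\bar g<(y_\ell+1)B^{-\ell}.
\]
So term $i$ of \eqref{eq:net} is positive if $a\beta+i\le y_\ell$, and negative otherwise. The buyers with $a\beta>y_\ell$ therefore take their fallbacks. The next buyer has $a=\lfloor y_\ell/\beta\rfloor$, and her unique best choice is the true guess with $c=y_\ell-a\beta+1$, that is, $d=y_\ell$. After this purchase $G_{\ell,1}$ is sold, so the remaining buyers of the round can only take their fallbacks. This completes the induction.

In particular, every buyer has a unique best available bundle, and the prize is sold if and only if the $h$-th bit of $y_{\ell^*}(P)$ is 1. These $q^2r\log B$ bits can be chosen freely.

\medskip\noindent\emph{Valuations and prices.}
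Let $b_j=\Lambda$ for the prize, and $b_j=1$ for all other items. Put $\eps=1/(8qk^2)$, and set the prices $p=b+\eps z$. Replace each list buyer by the XOS valuation
\[
v(T)=\max_{S\text{ listed}}\ \sum_{j\in S\cap T}\Big(b_j+\frac{1+\eps u(S)}{|S|}\Big).
\]
All scores and item surcharges have absolute value at most $q$. So all prices are positive, and in the additive valuation corresponding to $S$, each item of $S$ is worth strictly more than its price. If $R$ is the set of unsold items, the unique best purchase under this additive valuation is therefore $S\cap R$, with utility
\[
\frac{|S\cap R|}{|S|}\big(1+\eps u(S)\big)-\eps z(S\cap R).
\]
This differs from $|S\cap R|/|S|$ by at most $\eps q(k+1)\le1/(4k)$. If $S\not\subseteq R$, it is at most $1-3/(4k)$. If $S\subseteq R$, it equals $1+\eps(u(S)-z(S))$ and is at least $1-1/(4k)$. Hence the XOS buyer makes the same purchase as the list buyer.

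The revenue is at least $\Lambda$ if the prize is sold, and at most $2k$ if it is not. Finally, under any pricing a buyer pays at most her value, and each of the $r\alpha\le k$ non-zero valuations satisfies $v(T)\le b(T)+2$. So the revenue never exceeds $\Lambda+3k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon-lower}]
If $k<600$, then the claimed bound is a constant, and one shattered profile suffices. Otherwise, Bertrand's postulate gives a prime $q\ge5$ with $\frac12\sqrt{k/6}\le q\le\sqrt{k/6}$. We apply Lemma~\ref{lem:construction} in one of two ways.

If $n\le q/2$, take $r=n$ and $\alpha=1$, and let $\beta$ be the largest power of two not exceeding $q/n$. If $n>q/2$, take $r=\lfloor q/4\rfloor$ and $\beta=1$, and let $\alpha$ be the largest power of two not exceeding $\min\{q,4n/q\}$. In both cases the conditions of the lemma hold, $r=\Theta(\min\{n,\sqrt k\})$, and $B=\Theta(\rho)$ with $B\ge2$. So the number $q^2r\log B$ of shattered profiles is as claimed.
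\end{proof}

The same exponent can be reached with submodular buyers.

\begin{corollary}\label{cor:submodular}
For all $n,k\ge1$, $\Pa(\Sub)=\Omega(k\min\{n,\sqrt k\})$.
\end{corollary}

\begin{proof}
Assume again that $k\ge600$, choose $q$ as above, and take the list buyers of Lemma~\ref{lem:construction} with $\alpha=1$, $\beta=2$ and $r=\min\{n,\lfloor q/2\rfloor\}$. No fallback is purchased when $\alpha=1$, so we delete the fallbacks. Each listed bundle has at most $2q+r+1\le3q$ items, and we pad it to exactly $3q$ items using items private to its buyer, with surcharge zero. The total number of items is at most $2q^2+5qr+1\le k$.

Put $\delta=1/(4k)$, keep the prices $p=b+\eps z$ with $\eps>0$ sufficiently small, and define
\[
v(T)=b(T)+\delta|T|(6q-|T|)+
\begin{cases}\delta/4+\eps u(T),&T\text{ is listed},\\0,&\text{otherwise.}\end{cases}
\]
The last term lies in $[0,\delta/2]$. So every marginal value is at least $1-2k\delta-\delta/2>0$, and for distinct $i,j\notin T$,
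\[
v(T\cup\{i,j\})-v(T\cup\{i\})-v(T\cup\{j\})+v(T)\le-2\delta+\delta<0.
\]
Thus $v$ is submodular. Each list buyer has an available listed bundle, and at $\eps=0$ the maximizers of $v(T)-p(T)$ are exactly the available listed bundles. For small $\eps>0$, the one with largest net score wins. Hence the purchases are those of the list buyers, and $q^2r$ profiles are shattered.
\end{proof}

\subsection{Uniform estimation of revenue}

Let $\mu$ be a distribution over profiles on which every pricing earns at most $H$, and let $v^1,\dots,v^N$ be independent draws from $\mu$. Define
\[
\mathrm{err}_N(\mu)=\EXP\,\sup_p\Big|\frac1N\sum_{t=1}^N\rev_p(v^t)-\EXP_{v\sim\mu}\rev_p(v)\Big|.
\]
If the supremum ranges over a class of pseudo-dimension $D$, then $\mathrm{err}_N(\mu)=O(H\sqrt{D/N})$ \citep{LLS}. So each of our upper bounds is a generalization bound. Since Lemma~\ref{lem:construction} shatters with a large margin, the resulting rate for anonymous pricings is optimal.

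\begin{corollary}
Fix $\gamma>0$, and let $k\ge600$, $k^{1/2+\gamma}\le n\le k^{1/\gamma}$ and $N\ge k^{3/2}\log k$. For anonymous pricings, the worst case of $\mathrm{err}_N(\mu)/H$ is
\[
\Theta\bigg(\sqrt{\frac{k^{3/2}\log k}{N}}\bigg),
\]
whether the valuations are XOS, subadditive or general.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:anon-upper}. For the lower bound, let $\mu$ be uniform on the $D=\Theta(k^{3/2}\log k)$ profiles from the proof of Theorem~\ref{thm:anon-lower}, and let $H=\Lambda+3k$. Note that $2\le D\le q^3\log q\le N$. Let $N_j$ be the number of draws of the $j$-th profile. By Lemma~\ref{lem:construction}, there is a pricing for which $\rev_p/H$ is within $3k/H$ of the indicator of $\{j:N_j>N/D\}$. Hence
\[
\frac{\mathrm{err}_N(\mu)}H\ \ge\ \frac1{2N}\sum_{j=1}^D\EXP\Big|N_j-\frac ND\Big|-\frac{6k}H.
\]
A binomial variable with $N\ge2$ trials and success probability in $[1/N,1-1/N]$ has mean absolute deviation at least $1/\sqrt2$ times its standard deviation \citep{BeK}. So each summand is at least $\frac12\sqrt{N/D}$, and the right-hand side is at least $\frac14\sqrt{D/N}-6k/H$. Taking $\Lambda$ sufficiently large completes the proof.
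\end{proof}

\section{Conclusions}

Non-anonymous item pricings have pseudo-dimension $\Theta(nk\log k)$, so by this measure general valuations are no harder than additive ones. For anonymous pricings the two classes differ polynomially: with $k$ buyers the pseudo-dimension is nearly linear in $k$ for additive valuations, but $\Theta(k^{3/2}\log k)$ for subadditive or general ones.

Our anonymous bounds leave a gap of at most $O(\log k)$ when $n=k^{1/2\pm o(1)}$, and they do not determine the dependence on $n$ when $n$ is superpolynomial in $k$. Our lower bounds concern the pseudo-dimension and the uniform estimation of revenue. Whether a single near-optimal pricing can be found from fewer samples is a separate question.

\end{document}
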